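# Order Consistency of Rank-Breaking for Random Utility Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a pairwise likelihood recovers the true order of the alternatives from comparisons that were selected by their positions in latent rankings. Fahandar, Hüllermeier and Couso (2017) suggested that the Bradley-Terry estimator does so whenever the rankings follow the Plackett-Luce model, and left the proof open. We show that this is true if and only if there are at most three alternatives. With many alternatives, almost half of all pairs can be reversed. We then characterize, for every strictly log-concave link, the selection rules that recover the order under all ranking distributions with complete consensus. For Bradley-Terry with $m$ alternatives, the characterization consists of $m-1$ inequalities, which also guarantee the correct order under every random utility model with exchangeable noise.

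## 1. Introduction

Pairwise comparisons are often cut out of longer rankings. A race report may name only the winner and the runner-up. A preference dataset for a language model may keep only the best and the worst of several responses (Meng et al., 2024). Such a rule is described by a *rank-breaking* $\mathcal G$, which gives a weight $g_{kl}$ to the comparison between positions $k<l$. The selected comparisons are then fitted by a pairwise model, usually Bradley-Terry.

Most breakings bias the fit. Zhao and Xia (2018) showed that for Plackett-Luce rankings, the Bradley-Terry fit converges to the true parameters only when $g_{kl}$ does not depend on $l$. But the analyst often cannot choose the breaking, and often needs only the order of the alternatives.

Fahandar et al. (2017) formalized this problem under the name *rank-dependent coarsening*. They proved that under Plackett-Luce every breaking preserves all pairwise majorities, so the Copeland and feedback arc set methods recover the true order. Their experiments suggested that the same holds for most other methods, including Bradley-Terry, and they left the proofs open.

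**Our Contributions.** We settle the question for Bradley-Terry and three other standard methods, and we identify the breakings for which the order is recovered without a parametric model. Let $\kappa_{ij}$ be the expected weight of the comparisons in which $i$ beats $j$. We study the maximizer of the composite log-likelihood
$$L(s)=\sum_{i\ne j}\kappa_{ij}\ln F(s_i-s_j),$$
where the link $F$ is logistic for Bradley-Terry and Gaussian for Thurstone's model.

**Results for Plackett-Luce.** Bradley-Terry recovers the order for all breakings if and only if $m\le3$ (Theorem 1). For $m\ge4$, every link fails, as do the Borda, least squares and Rank Centrality methods (Theorem 2). Almost half of all pairs can be reversed (Corollary 1). For large $m$, a single fixed pair of positions suffices for a failure (Theorem 3).

**Characterizations.** Theorem 4 gives a necessary and sufficient condition on $\mathcal G$ for every link. Theorems 5 and 6 simplify it to the following rule.

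*For the order to be recovered under every distribution with complete consensus, a light-tailed link requires that widening a pair of positions never lowers its weight. The logistic link requires only that moving one element of a set of positions down never lowers the weight of the comparisons that the set loses to its complement.*

Theorem 7 extends the logistic guarantee to alternatives sampled from a larger pool.

**Related Work and Discussions.** Our method comes from Zhao and Xia (2018). They use strict log-concavity to reduce consistency to a first-order condition that is linear in the breaking. They then test this condition on models in which some alternatives are tied and others are sent to infinity. We apply these steps to a limit that is biased and has no closed form. The new ingredients are a two-scale construction, a degree argument showing that the limit can be placed wherever the test requires, and a representation by cuts. Table 1 compares the results.

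| Work | Rankings | Target | Result |
|---|---|---|---|
| Azari Soufiani et al. (2013) | Plackett-Luce | parameters | consistent breakings for moment estimators |
| Khetan and Oh (2016) | Plackett-Luce | parameters | consistent weighted breakings |
| Zhao and Xia (2018) | Plackett-Luce, symmetric RUMs | parameters | all consistent breakings |
| Fahandar et al. (2017) | Plackett-Luce | order | Copeland and feedback arc set always succeed |
| Theorem 1 | Plackett-Luce | order | Bradley-Terry always succeeds iff $m\le3$ |
| Theorems 4–6 | complete consensus | order | all order-consistent breakings |

*Table 1. Earlier results and ours.*

Convex pairwise losses are known to contradict acyclic majorities on some data (Duchi et al., 2010; Rajkumar and Agarwal, 2014; Noothigattu et al., 2020). Those examples choose the comparison data freely. Here both the frequencies and the outcomes of the comparisons must come from one Plackett-Luce model and one breaking.

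When all pairs are compared equally often, Bradley-Terry ranks by Borda score (Ford, 1957). Siththaranjan et al. (2024) give a version for randomly sampled pairs. Pairing a ranking with its transposition is a classical device (Hollander et al., 1977).

## 2. Preliminaries

There are $m\ge2$ alternatives. A ranking $R$ places alternative $R(k)$ at position $k$. We write $x\succ_R y$ if $x$ precedes $y$, and $R^{xy}$ for $R$ with $x$ and $y$ exchanged. The set of positions occupied by a set $A$ of alternatives is $\mathrm{pos}_R(A)$.

Rankings are drawn i.i.d. from a distribution $P$ that gives every ranking positive probability. Each model has a *true order*, and "$x$ is better than $y$" refers to this order.

**Definition 1 (Random utility model, RUM).** The alternatives are sorted by decreasing $u_i=\theta_i+\varepsilon_i$. The noise vector has an everywhere positive density that is invariant under permutations of its coordinates. The $\theta_i$ are distinct and determine the true order.

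**Example 1 (Plackett-Luce).** Independent Gumbel noise gives the Plackett-Luce model with weights $w_i=e^{\theta_i}$. Each position is filled from the remaining alternatives with probabilities proportional to their weights. Equivalently, the alternatives are ranked in the order in which independent exponential clocks of rates $w_i$ ring.

**Definition 2 (Complete consensus).** $P$ has complete consensus if $P(R)>P(R^{xy})$ whenever $x$ is better than $y$ and $x\succ_R y$.

This is the strict form of a standard notion (Henery, 1981; Critchlow et al., 1991).

**Example 2.** An RUM with i.i.d. noise of strictly log-concave density $\pi$ has complete consensus, because
$$\pi(u-\theta_x)\pi(v-\theta_y)>\pi(v-\theta_x)\pi(u-\theta_y)$$
for $u>v$ and $\theta_x>\theta_y$. This includes Plackett-Luce and Gaussian RUMs. Another example, for distinct $\theta_i$, is the model $Q_\theta(R)\propto\exp(-\sum_k k\,\theta_{R(k)})$ of Mallows (1957). If $R$ places $x,y$ at positions $p<q$, then
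$$Q_\theta(R)/Q_\theta(R^{xy})=e^{(\theta_x-\theta_y)(q-p)}.\tag{1}$$

A *breaking* is a nonzero family $\mathcal G=\{g_{kl}\ge0:k<l\}$. Its *edges* are the pairs with positive weight. For $i\ne j$, let
$$\kappa_{ij}=\sum_{k<l}g_{kl}\,P\big(R(k)=i,\ R(l)=j\big)>0.$$
The empirical matrix $\hat\kappa$ averages the same weights over $n$ rankings. In rank-dependent coarsening, the weights sum to one and each ranking reveals just one pair of positions, drawn independently with probabilities $g_{kl}$. In both cases $\hat\kappa\to\kappa$ almost surely, so our results apply to both.

## 3. Asymptotic Properties of the Composite Likelihood

**Definition 3 (Link).** A link is a continuously differentiable distribution function $F:\mathbb R\to(0,1)$ such that $F(t)+F(-t)=1$ and $\ln F$ is strictly concave.

We write $\psi=(\ln F)'$. It is positive and strictly decreasing, with $\psi(+\infty)=0$. For the logistic link, $\psi(t)=1/(1+e^t)$. Other links arise from the difference of two i.i.d. strictly log-concave noise variables, by the convolution theorem of Zhao and Xia (2018).

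Following their terminology, $\mathrm{RBCML}(\mathcal G,F)$ is the maximizer of $L$ with $\hat\kappa$ in place of $\kappa$. The name stands for rank-breaking followed by composite marginal likelihood. Scores are defined up to a common additive constant. With the logistic link, this is the Bradley-Terry estimator. The partial derivatives of $L$ are
$$\partial_iL(s)=\sum_{j\ne i}\big[\kappa_{ij}\psi(s_i-s_j)-\kappa_{ji}\psi(s_j-s_i)\big].\tag{2}$$

**Lemma 1.** *If all $\kappa_{ij}>0$, then $L$ has a unique maximizer $s(\kappa)$, which is continuous in $\kappa$. If exchanging $x$ and $y$ leaves $\kappa$ unchanged, then $s_x(\kappa)=s_y(\kappa)$.*

**Proof.** Fix $s_m=0$. Then $L$ is strictly concave. It tends to $-\infty$ as $\|s\|\to\infty$, locally uniformly in $\kappa$. This gives existence and uniqueness. Along a convergent sequence of matrices, the maximizers are bounded and every limit point maximizes the limiting objective. This gives continuity. The last claim follows from uniqueness. ∎

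**Definition 4 (Order consistency).** An estimator is order consistent for $P$ if the probability that it ranks the alternatives strictly in the true order tends to one.

By Lemma 1, RBCML is order consistent if $s(\kappa)$ is strictly in the true order. It is not order consistent if $s(\kappa)$ has a *reversal*, meaning that $s_x<s_y$ for some $x$ better than $y$.

The next lemma reduces the comparison of two scores to a computation at a tie.

**Lemma 2.** *Let $s=s(\kappa)$ satisfy $s_x\le s_y$, and obtain $t$ from $s$ by raising $s_x$ to $s_y$. Then $(\partial_x-\partial_y)L(t)\le0$.*

**Proof.** Both derivatives vanish at $s$. By (2), raising $s_x$ decreases $\partial_xL$ and increases $\partial_yL$. ∎

We use two formulas for this difference. Whenever $t_x=t_y$, (2) gives
$$\begin{aligned}(\partial_x-\partial_y)L(t)={}&2\psi(0)(\kappa_{xy}-\kappa_{yx})\\&+\sum_{j\ne x,y}\big[(\kappa_{xj}-\kappa_{yj})\psi(t_x-t_j)+(\kappa_{jy}-\kappa_{jx})\psi(t_j-t_x)\big].\end{aligned}\tag{3}$$
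The rankings $R$ and $R^{xy}$ contribute to (3) with opposite signs. Hence
$$(\partial_x-\partial_y)L(t)=\sum_{R:\,x\succ_Ry}\big(P(R)-P(R^{xy})\big)D_R(t).\tag{4}$$
Here, if $R$ places $x,y$ at positions $p<q$ and $z_k=t_x-t_{R(k)}$,
$$\begin{aligned}D_R(t)={}&2\psi(0)g_{pq}+\sum_{p<j<q}\big[g_{pj}\psi(z_j)+g_{jq}\psi(-z_j)\big]\\&+\sum_{l>q}(g_{pl}-g_{ql})\psi(z_l)+\sum_{k<p}(g_{kq}-g_{kp})\psi(-z_k).\end{aligned}\tag{5}$$

## 4. Order Consistency for Plackett-Luce

Full proofs of Theorems 1 and 2 and of Corollary 1 are in the appendix.

**Theorem 1.** *The Bradley-Terry estimator is order consistent for every breaking and every Plackett-Luce model on $m$ alternatives if and only if $m\le3$.*

**Proof sketch.** For $m=3$, a tie in $s(\kappa)$ would force a quadratic form in $(g_{12},g_{13},g_{23})$ to vanish. All six of its coefficients are positive. So the order cannot change as the breaking varies. The case $m\ge4$ follows from the next theorem. ∎

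Let $q_{ij}=\kappa_{ij}/(\kappa_{ij}+\kappa_{ji})$. Three other methods studied by Fahandar et al. (2017) use the empirical versions of these win rates.

- The *Borda* score of $i$ is $\sum_{j\ne i}q_{ij}$.
- The *least squares* score is $\frac1m\sum_{j\ne i}\ln(q_{ij}/q_{ji})$.
- The *Rank Centrality* scores (Negahban et al., 2012) form the probability vector $r$ with $r_i\sum_{j\ne i}q_{ji}=\sum_{j\ne i}q_{ij}r_j$.

**Theorem 2.** *Let $m\ge4$ and let $F$ be any link. There are a Plackett-Luce model and a breaking with edges $\{1,2\}$ and $\{m-1,m\}$ for which the limit of $\mathrm{RBCML}(\mathcal G,F)$ has a reversal. The same holds for Borda, least squares and Rank Centrality.*

**Proof sketch.** Let one alternative dominate, and let the second be far better than the rest. The edge $\{1,2\}$ makes all alternatives except the first look nearly equal. The edge $\{m-1,m\}$ separates the weak alternatives from each other, but rarely involves the second. With suitable weights, the weak alternatives spread out on both sides of the second. ∎

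**Corollary 1.** *Let $m=2h+4$ with $h\ge7$. For some Plackett-Luce model and breaking, the Bradley-Terry limit places all alternatives of true ranks $h+1,\dots,2h$ above all those of true ranks $1,\dots,h$.*

Thus a fraction $1/2-o(1)$ of all pairs can be reversed. These examples mix two edges, but one edge can be enough.

**Theorem 3.** *For all sufficiently large $m$, there is a Plackett-Luce model for which the Bradley-Terry limit under the single edge $\{m-3,m-2\}$ has a reversal.*

**Proof.** Take $N=m-2$ alternatives of weight one. Give the remaining alternatives $x,y$ the weights $a=\ln4/\ln N$ and $b=\ln2/\ln N$, so $x$ is better than $y$. Use the exponential clocks of Example 1.

For $r=1,2,3$, let $I_r$ be the time interval during which exactly $r$ unit clocks have not yet rung. Its length is exponential with mean $1/r$. Its endpoints, divided by $\ln N$, tend to one in probability. Hence $x$ and $y$ survive these intervals with probabilities tending to $1/4$ and $1/2$, respectively.

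The event that both ring in $I_1\cup I_2\cup I_3$ has probability $O(ab)=o(a)$. It contains the event that $x$ and $y$ are compared with each other. Outside it, $x$ has position $m-3$ in exactly two cases: it rings in $I_2$ and $y$ rings last, or it rings in $I_3$ and $y$ rings before $I_3$. The same holds for position $m-2$, with $x$ ringing in $I_1$ or $I_2$, respectively.

Integrate the density $ae^{-at}$ over these intervals. The lengths have fixed integrable laws, and the survival factors are bounded and converge in probability. So the probabilities that $x$ wins and loses against a unit alternative are
$$W_x\sim\frac a4\Big(\frac12\cdot\frac12+\frac12\cdot\frac13\Big),\qquad V_x\sim\frac a4\Big(\frac12\cdot1+\frac12\cdot\frac12\Big).$$
In the same way,
$$W_y\sim\frac b2\Big(\frac14\cdot\frac12+\frac34\cdot\frac13\Big),\qquad V_y\sim\frac b2\Big(\frac14\cdot1+\frac34\cdot\frac12\Big).$$

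By Lemma 1 the unit alternatives share a score, which we set to zero. Since $\psi$ is bounded, (2) gives $F(s_x)=W_x/(W_x+V_x)+o(1)$, and likewise for $y$. Therefore $e^{s_x}\to5/9$ and $e^{s_y}\to3/5$, which is a reversal. By continuity, it persists when the unit weights are perturbed to be distinct. ∎

## 5. Characterization of Order-Consistent Breakings

We now ask which breakings recover the order without a parametric assumption. Write $a_+=\max(a,0)$, and use the convention $\infty\cdot0=0$.

**Theorem 4 (Any link).** *$\mathrm{RBCML}(\mathcal G,F)$ is order consistent for every $P$ with complete consensus if and only if, for all $p<q$,*
$$\begin{aligned}&2\psi(0)g_{pq}+\sum_{p<j<q}\inf_{z\in\mathbb R}\big[g_{pj}\psi(z)+g_{jq}\psi(-z)\big]\\&\qquad\ge\psi(-\infty)\Big[\sum_{l>q}(g_{ql}-g_{pl})_++\sum_{k<p}(g_{kp}-g_{kq})_+\Big].\end{aligned}\tag{6}$$

**Proof.** The variables $z_k$ in (5) vary independently. So (6) says exactly that $D_R(t)\ge0$ whenever $x\succ_Ry$ and $t_x=t_y$.

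*The "if" direction.* Some $g_{1l}$ is positive. Otherwise the left side of (6) vanishes for $p=1$ and every $q$, which forces $\mathcal G=0$. Hence $D_R(t)>0$ when $R$ places $x$ first and $y$ last.

If $x$ is better than $y$, then (4) is therefore positive at every $t$ with $t_x=t_y$. Lemma 2 rules out $s_x\le s_y$.

*The "only if" direction.* Assume order consistency for all $P$ with complete consensus. Suppose that $D_{R_0}(t)<0$, where $x\succ_{R_0}y$ and $t_x=t_y$. By continuity, we may assume that $t$ has no other ties.

**Step 1: $t$ is the limit under some $Q_\theta$ whose only tie is $\theta_x=\theta_y$.** List the alternatives by decreasing $t$. Consider the vectors $\theta$ that are nonincreasing along this list and have $\theta_x=\theta_y$. Up to a constant, they are described by their other consecutive gaps $\delta\in[0,\infty)^{m-2}$. Let $\Gamma(\delta)$ be the corresponding gaps of $s(\kappa)$ under $Q_\theta$.

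By Lemma 1, $\Gamma$ is continuous, $s_x=s_y$, and $\Gamma_i(\delta)=0$ whenever $\delta_i=0$. Also $\Gamma(\delta)\ge0$. Indeed, $\theta$ is a limit of strictly decreasing vectors, and for these there is no reversal.

Next we show that $\rho=\|\Gamma(\delta)\|_1$, the range of $s$, tends to infinity with $\|\delta\|_\infty$. Let $U$ be the set of alternatives above the largest gap of $\theta$. By (1), $\kappa_{ij}\ge e^{\|\delta\|_\infty}\kappa_{ji}$ for $i\in U$ and $j\notin U$. Summing (2) over $U$ gives
$$\sum_{i\in U,\,j\notin U}\kappa_{ij}\psi(s_i-s_j)=\sum_{i\in U,\,j\notin U}\kappa_{ji}\psi(s_j-s_i).$$
It follows that $\psi(-\rho)/\psi(\rho)\ge e^{\|\delta\|_\infty}$, so $\rho\to\infty$.

Let $\delta^*$ be the gap vector of $t$. All its coordinates are positive. Consider the homotopy $(1-\lambda)\delta+\lambda\Gamma(\delta)$ on the simplex $\{\delta\ge0:\|\delta\|_1\le M\}$, with $M$ large. On a face $\delta_i=0$, its $i$th coordinate is zero. On the face $\|\delta\|_1=M$, its coordinate sum exceeds $\|\delta^*\|_1$.

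The homotopy thus avoids $\delta^*$ on the boundary, and $\Gamma$ has Brouwer degree one at $\delta^*$. So $\Gamma(\delta)=\delta^*$ for some interior $\delta$, which proves Step 1.

**Step 2: a small perturbation produces a reversal.** Put $\nu(R_0)=1$, and put $\nu(R)=\eta$ for every other $R$ with $x\succ_Ry$. Choose $\eta>0$ so small that
$$\sum_{R:\,x\succ_Ry}\nu(R)D_R(t)<0.\tag{7}$$
Extend $\nu$ by $\nu(R^{xy})=-\nu(R)$, and let $P_\epsilon=Q_\theta+\epsilon\nu$. For small $\epsilon>0$, this is a positive distribution with complete consensus. Its true order is that of $\theta$, with $x$ better than $y$. Its limit $s^\epsilon$ tends to $t$ as $\epsilon\to0$.

By assumption, $s^\epsilon_y\le s^\epsilon_x$. Raise $s^\epsilon_y$ to $s^\epsilon_x$ to obtain $t^\epsilon$, which also tends to $t$. Lemma 2, with $x$ and $y$ exchanged, and (4) give
$$0\le(\partial_x-\partial_y)L(t^\epsilon)=2\epsilon\sum_{R:\,x\succ_Ry}\nu(R)D_R(t^\epsilon).$$
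This contradicts (7) for small $\epsilon$. ∎

For the logistic link, only adjacent positions need to be checked, and the guarantee extends to RUMs whose noise is not log-concave.

**Theorem 5 (Logistic link).** *The following are equivalent.*

1. *The Bradley-Terry estimator is order consistent for every $P$ with complete consensus.*
2. *For $p=1,\dots,m-1$,*
$$g_{p,p+1}\ge\sum_{l>p+1}(g_{p+1,l}-g_{pl})_++\sum_{k<p}(g_{kp}-g_{k,p+1})_+.\tag{8}$$
3. *The Bradley-Terry estimator is order consistent for every finite mixture of RUMs and complete-consensus distributions that share a true order.*

**Proof.** Statement 3 implies statement 1. Statement 1 implies statement 2 by taking $q=p+1$ in (6). Now assume (8).

For a set $S$ of positions, define the cut
$$C(S)=\sum_{k<l,\ k\notin S,\ l\in S}g_{kl}.$$
If $p,p+1\notin S$, then $C(S\cup\{p+1\})-C(S\cup\{p\})$ equals
$$g_{p,p+1}+\sum_{l>p+1,\ l\in S}(g_{pl}-g_{p+1,l})+\sum_{k<p,\ k\notin S}(g_{k,p+1}-g_{kp}).$$
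So (8) says exactly that $C$ does not decrease when an element moves down one step to a vacant position. Replacing an element by any lower vacant position can be done by a sequence of such steps, moving the intervening elements first. Hence it does not decrease $C$ either.

Moreover, $C(\{1\})=0$ and $C(\{l\})>0$ for some $l$. So there is a position $p_0$ with
$$C(\{p_0\})<C(\{p_0+1\}).\tag{9}$$

Let $x$ be better than $y$. For a set $A$ of other alternatives, put
$$B_A(R)=C\big(\mathrm{pos}_R(A\cup\{y\})\big)-C\big(\mathrm{pos}_R(A\cup\{x\})\big).$$
Its expectation is
$$\mathbb E_PB_A=\kappa_{xy}-\kappa_{yx}+\sum_{j\in A}(\kappa_{xj}-\kappa_{yj})+\sum_{j\notin A\cup\{x,y\}}(\kappa_{jy}-\kappa_{jx}).$$

The logistic link satisfies $\psi(z)+\psi(-z)=1$. Hence (3) is the average of $\mathbb E_PB_A$ over a random set $A$ that contains each $j$ independently with probability $\psi(t_x-t_j)\in(0,1)$. By Lemma 2, it suffices to prove
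$$\mathbb E_PB_A\ge0\ \text{ for all }A,\qquad \mathbb E_PB_\emptyset>0.\tag{10}$$
These inequalities are preserved under mixtures, so we check each kind of component.

*Complete consensus.* We have
$$\mathbb E_PB_A=\sum_{R:\,x\succ_Ry}\big(P(R)-P(R^{xy})\big)B_A(R).$$
Every term is nonnegative. For $A=\emptyset$, some term is positive by (9).

*RUMs.* Suppose $x$ moves up one position. If it passes a member of $A$, the first set in $B_A$ moves down and the second is unchanged. If it passes $y$, the first moves down and the second moves up. Otherwise the first is unchanged and the second moves up. Thus $B_A$ is nondecreasing in $u_x$.

If $\theta_x$ is lowered to $\theta_y$, then $B_A$ has mean zero by exchangeability. Restoring $\theta_x$ with the same noise cannot decrease $B_A$. With positive probability, it moves $x$ past $y$ from position $p_0+1$ to $p_0$, which strictly increases $B_\emptyset$. This proves (10). ∎

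Call $\mathcal G$ *nested* if $g_{k'l'}\ge g_{kl}$ whenever $k'\le k<l\le l'$.

**Theorem 6 (Light-tailed links).** *Suppose $\psi(-\infty)=\infty$, as for the Gaussian link. Then $\mathrm{RBCML}(\mathcal G,F)$ is order consistent for every $P$ with complete consensus if and only if $\mathcal G$ is nested.*

**Proof.** The left side of (6) is finite and nonnegative. So (6) holds for all $p<q$ exactly when all the positive parts on its right side vanish. This is the definition of a nested breaking. ∎

**Example 3 (Single edges).** The only single edge satisfying (8) is $\{1,m\}$, the comparison of the best with the worst. It is nested, so it satisfies (6) for every link.

**Example 4 (Nearby positions).** Let $g_{kl}=1$ if $l-k\le d$, and $g_{kl}=0$ otherwise. Then (8) holds if and only if $m\le2d+1$. The breaking is nested only if $m\le d+1$.

**Example 5 (Breakings consistent for Plackett-Luce).** Let $g_{kl}=\lambda_k$. Then (8) holds if and only if $(m-k)\lambda_k$ is nonincreasing in $k$. The weights $\lambda_k=1/(m-k)$ of Khetan and Oh (2016) lie exactly on the boundary. Their estimator, applied to full rankings, therefore recovers the order under every RUM.

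## 6. Randomly Sampled Alternatives

In preference learning, each ranking may involve different alternatives. Consider a finite pool with distinct parameters $\theta_i$ and sampling probabilities $\mu_i>0$. Fill $m$ slots by independent draws from $\mu$. Add i.i.d. noise with an everywhere positive density to the slots, rank them, and apply $\mathcal G$. Comparisons of an alternative with itself add only a constant to $L$.

**Theorem 7.** *If $\mathcal G$ satisfies (8), then the Bradley-Terry estimator is order consistent on the pool, for every $\mu$ and every such noise density.*

**Proof.** Let $s$ be the limit given by Lemma 1. Give the first slot the parameter $\theta$ and the score $c$. Draw the other slots from $\mu$ and give them their scores under $s$. Let $H(\theta,c)$ be the expected derivative in $c$ of the composite log-likelihood of this ranking.

By symmetry of the slots,
$$0=\partial_xL(s)=m\mu_xH(\theta_x,s_x)$$
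for every $x$. By concavity, $H$ is nonincreasing in $c$.

Form a random set $A$ of the other slots, including a slot of score $s_j$ independently with probability $\psi(c-s_j)$. Expanding the cuts gives
$$H(\theta,c)=\mathbb E\big[C(\mathrm{pos}_R(A))-C(\mathrm{pos}_R(A\cup\{1\}))\big].$$
As in Theorem 5, the bracket does not decrease when the first slot moves up. By (9), it strictly increases when $A=\emptyset$ and the slot moves from $p_0+1$ to $p_0$. Hence $H$ is strictly increasing in $\theta$.

If $\theta_x>\theta_y$ and $s_x\le s_y$, we would have $0=H(\theta_x,s_x)>H(\theta_y,s_y)=0$, a contradiction. ∎

## 7. Summary and Future Work

Rank-dependent coarsening of Plackett-Luce data preserves pairwise majorities, but from four alternatives onward it can reverse the Bradley-Terry order. We characterized the breakings that rule out reversals under all distributions with complete consensus, for every link.

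We have not determined the larger set of breakings that are order consistent for Plackett-Luce alone when $m\ge4$. Finite-sample bounds and coarsenings that reveal more than two positions are also left for future work.

## References

Azari Soufiani, H., Chen, W., Parkes, D. C., and Xia, L. Generalized method-of-moments for rank aggregation. *NIPS*, 2013.

Critchlow, D. E., Fligner, M. A., and Verducci, J. S. Probability models on rankings. *Journal of Mathematical Psychology*, 35, 1991.

Duchi, J. C., Mackey, L. W., and Jordan, M. I. On the consistency of ranking algorithms. *ICML*, 2010.

Fahandar, M. A., Hüllermeier, E., and Couso, I. Statistical inference for incomplete ranking data: The case of rank-dependent coarsening. *ICML*, 2017. arXiv:1712.01158.

Ford, L. R. Solution of a ranking problem from binary comparisons. *American Mathematical Monthly*, 64, 1957.

Henery, R. J. Permutation probabilities as models for horse races. *Journal of the Royal Statistical Society B*, 43, 1981.

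Hollander, M., Proschan, F., and Sethuraman, J. Functions decreasing in transposition and their applications in ranking problems. *Annals of Statistics*, 5, 1977.

Khetan, A. and Oh, S. Data-driven rank breaking for efficient rank aggregation. *Journal of Machine Learning Research*, 17, 2016.

Mallows, C. L. Non-null ranking models. I. *Biometrika*, 44, 1957.

Meng, Y., Xia, M., and Chen, D. SimPO: Simple preference optimization with a reference-free reward. *NeurIPS*, 2024.

Negahban, S., Oh, S., and Shah, D. Iterative ranking from pair-wise comparisons. *NIPS*, 2012.

Noothigattu, R., Peters, D., and Procaccia, A. D. Axioms for learning from pairwise comparisons. *NeurIPS*, 2020.

Rajkumar, A. and Agarwal, S. A statistical convergence perspective of algorithms for rank aggregation from pairwise data. *ICML*, 2014.

Siththaranjan, A., Laidlaw, C., and Hadfield-Menell, D. Distributional preference learning: Understanding and accounting for hidden context in RLHF. *ICLR*, 2024.

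Zhao, Z. and Xia, L. Composite marginal likelihood methods for random utility models. *ICML*, 2018. arXiv:1806.01426.

## Appendix: Proofs

Split the alternatives into a heavy set $H$ and a light set $J$, each with at least two members. The heavy alternatives have Plackett-Luce weights $w_i$ summing to one. The light alternatives have weights $\tau c_j$. Put $v_i=1/(1-w_i)$, and use the breaking whose only nonzero weights are
$$g_{12}=1,\qquad g_{m-1,m}=\sqrt\tau.$$
Let $b_{jj'}$ be the probability that a Plackett-Luce ranking of $J$ ends with $j,j'$ in this order. It is positive, does not depend on $\tau$, and satisfies $b_{jj'}/b_{j'j}=c_j/c_{j'}$.

**Lemma 3.** *As $\tau\to0$, for $i,i'\in H$ and $j,j'\in J$,*
$$\kappa_{ii'}\to w_iw_{i'}v_i,\quad \frac{\kappa_{ij}}\tau\to w_ic_jv_i,\quad\frac{\kappa_{ji}}\tau\to w_ic_j,\quad\frac{\kappa_{jj'}}{\sqrt\tau}\to b_{jj'}.\tag{11}$$
*For any link, the score differences of $s(\kappa)$ remain bounded. Every limit point $s$ restricts on $H$ to the maximizer for the matrix $(w_iw_{i'}v_i)$, restricts on $J$ to the maximizer for $(b_{jj'})$, and satisfies*
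$$\sum_{i\in H,\,j\in J}w_ic_j\big[\psi(s_j-s_i)-v_i\psi(s_i-s_j)\big]=0.\tag{12}$$

**Proof.** The total weight is $Z=1+O(\tau)$. Alternatives of weights $w,w'$ take the first two positions, in this order, with probability $ww'/(Z(Z-w))$.

The probability that some light alternative precedes some heavy one is $O(\tau)$. A heavy alternative can occupy one of the last two positions only on this event. So the bottom edge contributes $O(\tau^{3/2})$ to pairs involving $H$, and $\sqrt\tau\,(b_{jj'}+O(\tau))$ to pairs in $J$. This proves (11).

Write $L=L_H+L_J+L_\times$, according to whether a pair lies in $H$, lies in $J$, or meets both. Compare $s=s(\kappa)$ with the vector obtained by joining the normalized maximizers of $L_H$ and $L_J$. By Lemma 1 and (11), this vector is bounded, so $L_\times$ is $O(\tau)$ there. Therefore
$$\big(\max L_H-L_H(s)\big)+\big(\max L_J-L_J(s)\big)+\big(-L_\times(s)\big)=O(\tau).$$

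All three terms are nonnegative. The bound on the third, together with (11), bounds every $|s_i-s_j|$ with $i\in H$ and $j\in J$. The first term tends to zero, and so does the second after division by $\sqrt\tau$. This identifies the two restrictions. Finally, sum (2) over $J$, divide by $\tau$, and pass to the limit to obtain (12). ∎

**Proof of Theorem 2.** Take $H=\{1,2\}$ with $w_1=1-\eta$ and $w_2=\eta<1/2$. Fix $c_3>\dots>c_m>0$. For small $\tau$, the true order is $1,2,\dots,m$.

*RBCML.* Let $s$ be a limit point from Lemma 3, and put $\Delta=s_1-s_2$. Since $\kappa_{12}\to1-\eta$ and $\kappa_{21}\to\eta$, we have $F(\Delta)=1-\eta$. In particular, $\Delta>0$.

The scores on $J$ are not constant, because $\sum_{j>3}(b_{3j}-b_{j3})>0$. Their range $d>0$ does not depend on $\eta$.

Suppose that $s_j\le s_2$ for all $j\in J$. Then $s_{j_0}\le s_2-d$ for some $j_0$. Each summand of (12) decreases in $s_j$. We bound the summands from below using the identity $\psi(z)F(z)=\psi(-z)F(-z)$.

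At $s_j=s_2$, the summand with $i=1$ equals $-\eta c_j\psi(-\Delta)$. The summand with $i=2$ equals $-c_j\psi(0)\eta^2/(1-\eta)$, which is at least $-\eta c_j\psi(-\Delta)$.

Log-concavity gives $F(-\Delta-d)\le\eta e^{-d\psi(0)}$. So for small $\eta$, the summand with $i=1$ and $j=j_0$ is at least
$$(1-\eta)c_{j_0}\psi(-\Delta-d)\Big[1-\frac{F(-\Delta-d)}{\eta F(\Delta+d)}\Big]\ge c_m\psi(-\Delta)\big(1-\eta-e^{-d\psi(0)}\big).$$
The left side of (12) is therefore at least
$$\psi(-\Delta)\Big[c_m\big(1-\eta-e^{-d\psi(0)}\big)-2\eta\sum_{j\in J}c_j\Big].$$
This is positive for small $\eta$, a contradiction. Fix such an $\eta$. Every limit point has $s_j>s_2$ for some $j\in J$, so $s(\kappa)$ has a reversal for small $\tau$.

*The other methods.* Their scores are continuous in the positive matrix $(q_{ij})$. It suffices to find a reversal in the limit $\tau\to0$. By (11), the limiting odds for $j,j'\in J$ are
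$$\frac{q_{12}}{q_{21}}=\frac{1-\eta}\eta,\quad\frac{q_{1j}}{q_{j1}}=\frac1\eta,\quad\frac{q_{2j}}{q_{j2}}=\frac1{1-\eta},\quad\frac{q_{jj'}}{q_{j'j}}=\frac{c_j}{c_{j'}}.$$
Now let $\eta\to0$. For Borda and least squares, the score of alternative 3 minus that of alternative 2 tends respectively to
$$\sum_{j>3}\Big(\frac{c_3}{c_3+c_j}-\frac12\Big)>0,\qquad\frac1m\sum_{j>3}\ln\frac{c_3}{c_j}>0.$$

For Rank Centrality, put $y_i=r_i/(\eta r_1)$ for $i\ge2$. The balance equation at alternative 1 shows that $y$ is bounded and that its limit points satisfy $\sum_{i\ge2}y_i=m-1$. The other balance equations become
$$y_i\Big(1+\sum_{j\ne1,i}q_{ji}\Big)=1+\sum_{j\ne1,i}q_{ij}y_j,$$
where now $q_{2j}=1/2$ for $j\in J$. The equation for $i=2$ gives $y_2=1$. If no $y_j$ exceeded one, all would equal one, contradicting the equation for $i=3$. So some light alternative is ranked above alternative 2 for small $\eta$. ∎

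**Proof of Corollary 1.** Take $h$ heavy alternatives of weight $1/h$, so that $v_i=v=h/(h-1)$. Take $h$ light alternatives with $c_j=2v$ and four with $c_j=1$.

For the logistic link, a limit point in Lemma 3 can be normalized so that $e^{s_i}=v$ on $H$ and $e^{s_j}=zc_j$ on $J$, for some $z>0$. Equation (12) becomes
$$\sum_{j\in J}c_j\frac{1-zc_j}{v+zc_j}=0.$$
The left side decreases in $z$. At $z=1/2$ it equals $4/(2v+1)-v$, which is positive because $v\le7/6$. Hence $z>1/2$, and the $h$ better light alternatives have $e^{s_j}=2vz>v$.

These strict inequalities hold for small $\tau>0$. By Lemma 1, they persist when the weights are perturbed to be distinct. ∎

**Proof of Theorem 1.** Theorem 2 covers $m\ge4$. For $m=2$, the limit is $\theta$. Let $m=3$, and identify the alternatives with their weights $x,y,z$, where $x+y+z=1$ and $x>y$.

It suffices to show that $s_x\ne s_y$ for every breaking. Indeed, the breakings form a connected set, $s(\kappa)$ is continuous, and the uniform breaking gives $s=\theta$.

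For each $k$, consider the two rankings with $z$ at position $k$. Let $S_k$ be the sum of their probabilities. Let $d_k$ be the probability of the one with $x\succ y$ minus that of the other, and put $\rho_k=d_k/S_k$. The probabilities are:

| $k$ | $x\succ y$ | $y\succ x$ |
|---|---|---|
| 1 | $zx/(1-z)$ | $zy/(1-z)$ |
| 2 | $xz/(1-x)$ | $yz/(1-y)$ |
| 3 | $xy/(1-x)$ | $xy/(1-y)$ |

Thus $\rho_1=(x-y)/(1-z)$ and $\rho_3=(x-y)/(1+z)$. The ratio of the entries in row 2 is the product of the ratios in rows 1 and 3. Hence
$$0<\rho_3<\rho_1<\rho_2.\tag{13}$$
The inequality of arithmetic and geometric means, applied to row 2, gives
$$0<S_3d_1-S_1d_3=\frac{2\rho_1xyz^2}{(1-x)(1-y)}\le\frac{\rho_1S_2^2}2<S_2d_2.\tag{14}$$

Write $(\alpha,\beta,\gamma)=(g_{12},g_{13},g_{23})$, and put
$$W=\kappa_{xz}+\kappa_{yz}=\alpha S_2+(\beta+\gamma)S_3,\qquad V=\kappa_{zx}+\kappa_{zy}=(\alpha+\beta)S_1+\gamma S_2.$$
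Suppose $s_x=s_y$. The first-order condition for $z$ gives $\psi(s_x-s_z)=V/(V+W)$. Multiplying (3) by $V+W$, we obtain
$$\begin{aligned}0={}&(V+W)(\alpha d_3+\beta d_2+\gamma d_1)\\&+V\big(\alpha d_2+(\beta-\gamma)d_3\big)+W\big((\beta-\alpha)d_1+\gamma d_2\big).\end{aligned}$$
The coefficients of this quadratic form are:

| Monomial | Coefficient |
|---|---|
| $\alpha^2$ | $d_3(S_1+S_2)+(S_1d_2-S_2d_1)$ |
| $\beta^2$ | $d_2(S_1+S_3)+S_1d_3+S_3d_1$ |
| $\gamma^2$ | $d_1(S_2+S_3)+(S_3d_2-S_2d_3)$ |
| $\beta\gamma$ | $d_2(S_2+2S_3)+d_1(S_1+S_3)+S_2d_3+(S_3d_1-S_1d_3)$ |
| $\alpha\beta$ | $d_3(S_1+S_3)+2S_1d_2+S_2d_1+(S_1d_3+S_2d_2-S_3d_1)$ |
| $\alpha\gamma$ | $S_2(d_1+d_2+d_3)+(S_1d_1+S_3d_3-2S_1d_3)+(S_1d_3+S_2d_2-S_3d_1)$ |

By (13), $S_1d_1+S_3d_3-2S_1d_3\ge\rho_3(S_1-S_3)^2\ge0$. Every other parenthesized expression is positive by (13) and (14). So all six coefficients are positive, and the form cannot vanish at a nonzero breaking. This contradiction shows that $s_x\ne s_y$. ∎
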